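# Rényi Pufferfish Privacy with Gaussian Mixture Priors: From Sufficient Conditions to Instance-Optimal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian mixture priors, Yang et al. calibrate Gaussian noise for Rényi Pufferfish Privacy (RPP) by transporting mass between mixture components. Their condition is sufficient, but it can overestimate the required variance by an unbounded factor. We let the transport plan take negative values. The resulting condition is a matrix formula for Rényi orders $1<\alpha\le2$ and uses finite convex programs for $\alpha>2$. It has a converse on every instance. For scalar mixtures with a common component variance, including all finitely supported priors, the certified sum of noise variance and component variance is within a factor $22\max\{1,\alpha-1\}$ of the optimum, at the same privacy budget. For unequal variances the factor is $50\max\{1,\alpha-1\}$, with a budget slack that decays exponentially in a tuning parameter. Neither factor depends on the weights, the locations or the number of components. As the budget tends to zero, the certified noise is asymptotically exact for every $\alpha>1$. We also give versions for vector queries.

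**Index Terms.** Rényi divergence, Pufferfish privacy, Gaussian mixture model, signed transport, instance optimality.

## I. Introduction

A published statistic can reveal an attribute that was never used to compute it, because the two are correlated. Differential privacy [1] does not model such inference directly. Pufferfish Privacy [2] does, by comparing the laws of the release under two competing secrets and a prior belief. Rényi Pufferfish Privacy (RPP) [3] makes this comparison with the Rényi divergence. The design problem is to meet the budget with as little noise as possible.

The standard calibrations rest on couplings. Song et al. [4] and Pierquin et al. [3] pay for the largest displacement in a coupling of the two query laws. Yang et al. [5] model these laws as Gaussian mixtures and couple their components. The later $\alpha$-Wasserstein mechanism of Ding, Yang and Zhang [6] averages an exponential cost over a coupling of query values. In all of them, a displacement to the left and a displacement to the right are both charged, although their effects may cancel once noise is added.

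This paper accounts for the cancellation. We divide one mixture into signed pieces, one for each component of the other mixture, and charge each piece through a Gram matrix. The dual of this problem concerns unbiased estimators that are optimal at one component. We show that such estimators can be merged into a single estimator that works at all components, at the price of a constant factor in the noise variance. This gives the converse.

Let $\theta_*^2$ be the least Gaussian noise variance attaining $(\alpha,\epsilon)$-RPP, and $\hat\theta^2$ the least variance certified by our condition. Let $\sigma^2$ be the largest component variance, and put $\bar\alpha=\max\{1,\alpha-1\}$. Our contributions are as follows.

1. We give a signed-transport condition for RPP that applies to all finite Gaussian mixtures (Theorem III.2). For equal variances and $\alpha\ge2$, it accepts every noise level accepted by [5, Theorem IV.1].
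2. For scalar queries and equal variances, we prove (Theorem IV.2)
$$\sigma^2+\theta_*^2\ \le\ \sigma^2+\hat\theta^2\ \le\ 22\,\bar\alpha\,(\sigma^2+\theta_*^2)\qquad\text{for every }\epsilon>0.$$
With $n$ components in arbitrary dimension, $22$ becomes $O(\ln n/\ln\ln n)$. This order is sharp for the condition (Proposition V.1).
3. For unequal variances, we obtain the same comparison with constant $50$ and an arbitrarily small budget slack (Theorem IV.3). The slack enters only the comparison, and privacy remains exact.
4. If the priors first differ in their moments of order $m$, then $\hat\theta^2\sim\theta_*^2\sim c\,\epsilon^{-1/m}$ as $\epsilon\to0$, with $c$ explicit (Theorem IV.5). Coupling conditions require order $\epsilon^{-1}$ whenever they must displace means.

**Related Works.** The closest results are [5, Theorem IV.1] and [6, Theorem 2], both sufficient conditions. Nielsen and Sun study coupling bounds for mixtures in general [7] and piecewise bounds for scalar mixtures [8]. In low dimension the divergence can also be evaluated by quadrature. Our subject, like that of [5], is an explicit condition on the mixture parameters.

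The role of matching moments is known from Wu and Yang [9]. Chen and Niles-Weed [10] found the exact large-noise asymptotics of the $\chi^2$ and Kullback–Leibler divergences. Theorem IV.5 uses their Hermite expansion, and its new content is that our condition attains the limit.

The locally optimal estimators below are Barankin's [11]. The matrix function in our formula is of the type studied by Matsumoto [12] and used by Bach [13] to bound divergences from below. Splitting a Gaussian observation into two independent ones is standard; see [14].

**Notation.** The query is $X\in\mathbb R^d$, and the release is $X+\theta Z$ with $Z$ an independent standard Gaussian vector. We write $K_\tau f(y)=\mathbb Ef(y+\sqrt\tau Z)$. The symbol $\preceq$ denotes the positive semidefinite order, and $e_l$ is a coordinate vector. Ties between indices are broken by taking the smallest.

**Organization.** Section II collects definitions and Gaussian inequalities. Section III constructs the mechanism, and Section IV proves its optimality properties. Section V gives examples, and Section VI concludes.

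## II. Preliminaries

**Privacy framework.** Fix a set of ordered secret pairs and a class of prior beliefs. For $\alpha>1$, let $D_\alpha(p\|q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$.

**Definition II.1** (RPP [3]). A release $Y$ attains $(\alpha,\epsilon)$-RPP if $D_\alpha(P_{Y|s,\rho}\|P_{Y|s',\rho})\le\epsilon$ for every secret pair $(s,s')$ and every belief $\rho$.

**Gaussian mixture priors.** Fix one pair and one belief. Write the two conditional laws of $X$ over a common list of $n$ distinct components:
$$P=\sum_{k=1}^n w_k\mathcal N(\mu_k,\Sigma_k),\qquad Q=\sum_{k=1}^n v_k\mathcal N(\mu_k,\Sigma_k).$$
Zero weights and singular covariances are allowed. Put $\sigma^2=\max_k\|\Sigma_k\|_{\rm op}$ and $z=w-v$. *Equal variances* means that $\Sigma_k=\sigma^2I$ for all $k$. The case $\sigma=0$ covers finitely supported priors.

We index the noise by its *level* $T=\sigma^2+\theta^2$. Let $\varphi_k^T$ be the density of $\mathcal N(\mu_k,\Gamma_k(T))$, where
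$$\Gamma_k(T)=\Sigma_k+(T-\sigma^2)I\preceq TI .$$
We use this notation whenever all $\Gamma_k(T)$ are positive definite, even if $T\le\sigma^2$. The mean, variance and $L^2$ norm under $\varphi_k^T$ are $\mathbb E_{k,T}$, $\operatorname{Var}_{k,T}$ and $\|\cdot\|_{k,T}$.

The release has densities $p^T=\sum_kw_k\varphi_k^T$ and $q^T=\sum_kv_k\varphi_k^T$. Its privacy loss $D(T)=D_\alpha(p^T\|q^T)$ is non-increasing by data processing. Define
$$\theta_*(\epsilon)=\inf\{\theta>0:D(\sigma^2+\theta^2)\le\epsilon\}.$$

**Coupling conditions.** For each coupling $(\pi_{kl})$ of $w$ and $v$, joint convexity gives
$$e^{(\alpha-1)D(T)}\le\sum_{k,l}\pi_{kl}\,e^{(\alpha-1)D_\alpha(\varphi_k^T\|\varphi_l^T)}.\tag{1}$$
The condition of [5, Theorem IV.1] takes $d=1$, fixes one coupling, and further bounds each summand. The Gaussian conditions of [3], [6] follow from the same inequality with point masses as components.

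The formula for the divergence between Gaussians gives $D_\alpha(\varphi_k^T\|\varphi_l^T)\ge\alpha|\mu_k-\mu_l|^2/(2\theta^2+2\alpha\sigma^2)$. By Jensen's inequality, (1) therefore certifies the budget $\epsilon$ only if
$$\theta^2\ge\frac{\alpha W^2}{2\epsilon}-\alpha\sigma^2.\tag{2}$$
Here $W$ is the 2-Wasserstein distance between the two laws of the component means. For couplings of query values, $W=W_2(P,Q)$.

**Gaussian inequalities.** Let $S\le T$, $Y\sim\varphi_k^S$ and $Y'=Y+\sqrt{T-S}\,Z$. Since $\Gamma_k(S)\preceq(S/T)\Gamma_k(T)$, the squared canonical correlations of $Y$ and $Y'$ are at most $S/T$. Mehler's formula and Nelson's hypercontractivity theorem [15], [16] then give the following two facts.

- **(M)** If $f\in L^2(\varphi_k^T)$ is orthogonal to all polynomials of degree at most $r$, then $\|K_{T-S}f\|_{k,S}^2\le(S/T)^{r+1}\|f\|_{k,T}^2$.
- **(N)** If $2\le a\le1+T/S$, then the maps $f(Y')\mapsto\mathbb E[f(Y')\mid Y]$ and $f(Y)\mapsto\mathbb E[f(Y)\mid Y']$ are contractions from $L^2$ to $L^a$.

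Finally, let $0\prec\Gamma\prec2\Gamma'$ and $E=\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}-I$. Completing the square gives
$$\int\frac{\mathcal N(y;\mu,\Gamma)^2}{\mathcal N(y;\mu',\Gamma')}\,dy=\det(I-E^2)^{-1/2}\,e^{(\mu-\mu')^\top(2\Gamma'-\Gamma)^{-1}(\mu-\mu')}.\tag{3}$$

## III. RPP by Signed Transport

### A. Mechanism Design

Fix an integer $r\ge0$. The choice $r=0$ suffices for everything except Theorem IV.3 and Proposition IV.4.

List the derivatives $\partial^\nu\varphi_k^T$ with $|\nu|\le r$ as $\psi_1^T,\dots,\psi_N^T$, starting with $\varphi_1^T,\dots,\varphi_n^T$. Thus $N=n\binom{d+r}r$. For $x\in\mathbb R^N$, put $h_x^T=\sum_ix_i\psi_i^T$. Vectors in $\mathbb R^n$ are padded with zeros, so $p^T=h_w^T$ and $q^T=h_v^T$.

Call $T$ *admissible* if $0\prec\Gamma_k(T)\prec2\Gamma_l(T)$ for all $k,l$. This holds for every $T>2\sigma^2$, and for every $T>0$ when the variances are equal. It persists as $T$ increases. For admissible $T$, define the Gram matrices and their weighted inverses
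$$G_l(T)=\Big(\int\frac{\psi_i^T\psi_j^T}{\varphi_l^T}\Big)_{i,j\le N},\qquad M_c=\sum_{l=1}^nc_l\,G_l(T)^{-1}.$$
The entries of $G_l$ are elementary Gaussian integrals. For equal variances and $r=0$,
$$G_l(T)_{kj}=\exp\big(\langle\mu_k-\mu_l,\mu_j-\mu_l\rangle/T\big).\tag{4}$$

Each $G_l$ is positive definite, because the $\psi_i^T$ are linearly independent. Indeed, the Laplace transform of $h_x^T$ is $\sum_kR_k(s)e^{\langle\mu_k,s\rangle+s^\top\Gamma_ks/2}$ with polynomials $R_k$, not all zero if $x\ne0$. Along a generic ray, one nonzero term dominates the others.

A *signed plan* for $x$ is a family of vectors $\pi_l\in\mathbb R^N$ with sum $x$. For $a\ge2$ and a nonzero $c\in[0,\infty)^n$, define
$$J_a(x,c;T)=\min_{\sum_l\pi_l=x}\ \sum_l c_l^{1-a}\Big(\pi_l^\top G_l\big(\tfrac T{a-1}\big)\pi_l\Big)^{a/2},\tag{5}$$
where $l$ ranges over the indices with $c_l>0$. This is a convex program. For $a=2$ its minimizer is $\pi_l=c_lG_l^{-1}M_c^{-1}x$, so
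$$J_2(x,c;T)=x^\top M_c^{-1}x.\tag{6}$$

**Lemma III.1.** If $T/(a-1)$ is admissible, then $\int|h_x^T|^a(h_c^T)^{1-a}\le J_a(x,c;T)$.

*Proof.* Fix a signed plan. Hölder's inequality gives, pointwise,
$$|h_x^T|^a(h_c^T)^{1-a}\le\sum_lc_l^{1-a}\,\big|h_{\pi_l}^T/\varphi_l^T\big|^a\,\varphi_l^T .$$
Put $S=T/(a-1)$, and let $Y\sim\varphi_l^S$ and $Y'=Y+\sqrt{T-S}\,Z$. Since $h_{\pi_l}^T=K_{T-S}h_{\pi_l}^S$, Bayes' rule gives
$$(h_{\pi_l}^T/\varphi_l^T)(Y')=\mathbb E\big[(h_{\pi_l}^S/\varphi_l^S)(Y)\mid Y'\big].$$
By (N), the $L^a$ norm of the left side is at most $(\pi_l^\top G_l(S)\pi_l)^{1/2}$. Integrate the pointwise inequality and minimize over plans. ∎

We now define the bound $B(T)$ on the privacy loss. Set $B(T)=\infty$ if $T/\bar\alpha$ is not admissible. Otherwise, for $1<\alpha\le2$, set
$$e^{(\alpha-1)B(T)}=w^\top\big(M_v^{-1}M_w\big)^{\alpha-2}M_v^{-1}w.\tag{7}$$
The power is well defined because $M_v^{-1}M_w$ is similar to a positive definite matrix. For $\alpha>2$, set
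$$e^{(\alpha-1)B(T)}=\min\Big\{J_\alpha(w,v;T),\ 1+\tbinom\alpha2\Big(J_2(z,v;T)^{\frac1{\alpha-1}}+J_\alpha(z,v;T)^{\frac1{\alpha-1}}\Big)^{\alpha-1}\Big\},\tag{8}$$
where $\binom\alpha2=\alpha(\alpha-1)/2$. The second entry is needed only for the exact constant in Theorem IV.5.

**Theorem III.2** (Signed-transport mechanism). For all $\alpha>1$ and $r\ge0$, we have $D(T)\le B(T)$. Hence adding $\mathcal N(0,\theta^2I)$ attains $(\alpha,\epsilon)$-RPP if $B(\sigma^2+\theta^2)\le\epsilon$ for every secret pair and belief.

*Proof.* We omit the superscript $T$. Lemma III.1 and (6) cover the case $\alpha=2$ and the first entry of (8).

For $1<\alpha<2$, let $\omega(d\lambda)=\frac{\sin((\alpha-1)\pi)}\pi\lambda^{\alpha-2}d\lambda$ on $(0,\infty)$. The beta integral gives $t^{\alpha-2}=\int(t+\lambda)^{-1}\omega(d\lambda)$ for $t>0$. Applying this to $p/q$ and to $M_v^{-1}M_w$ yields
$$e^{(\alpha-1)D}=\int\Big(\int\frac{p^2}{p+\lambda q}\Big)\omega(d\lambda),\qquad e^{(\alpha-1)B}=\int J_2(w,w+\lambda v;T)\,\omega(d\lambda).\tag{9}$$
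Lemma III.1 compares the two integrands.

For the second entry of (8), we may assume $p\ne q$. Put $f=p/q-1$ and $I_a=\int|f|^aq$, so that $I_a\le J_a(z,v;T)$ for $a\in\{2,\alpha\}$. For every $t>0$ we have $1+|f|\le(1+t)\max\{1,|f|/t\}$. Taylor's theorem and $\int fq=0$ therefore give
$$\int(1+f)^\alpha q-1\le\tbinom\alpha2\int f^2(1+|f|)^{\alpha-2}q\le\tbinom\alpha2(1+t)^{\alpha-2}(I_2+t^{2-\alpha}I_\alpha).$$
At $t=(I_\alpha/I_2)^{1/(\alpha-1)}$, the right side equals $\binom\alpha2\big(I_2^{1/(\alpha-1)}+I_\alpha^{1/(\alpha-1)}\big)^{\alpha-1}$. ∎

### B. Determining the Noise Variance

Define $\hat\theta(\epsilon)=\inf\{\theta>0:B(\sigma^2+\theta^2)\le\epsilon\}$. Theorem III.2 gives $\theta_*\le\hat\theta$. With several pairs and beliefs, one takes the supremum of these thresholds. The next proposition shows that $\hat\theta$ can be found by bisection.

**Proposition III.3.** $B$ is non-increasing in $T$ and in $r$.

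*Proof.* The conditional expectation in Lemma III.1 contracts $L^2$ norms. Hence $G_l(T)\preceq G_l(S)$ for admissible $S\le T$. Increasing $r$ enlarges the set of plans. So every $J_a$ is non-increasing in both parameters, and (6), (8) and (9) give the claim. ∎

**Proposition III.4.** Suppose that the variances are equal and $\alpha\ge2$, or that $\alpha=2$ and $T$ is admissible. Then $e^{(\alpha-1)B(T)}$ is at most the right side of (1), for every coupling.

*Proof.* Use the plan $\pi_l=\sum_k\pi_{kl}e_k$ in $J_\alpha(w,v;T)$. Since $\pi_l/v_l$ is a probability vector, convexity bounds the cost by $\sum_{k,l}\pi_{kl}\,[G_l(T/(\alpha-1))_{kk}]^{\alpha/2}$. This equals the right side of (1), by (4) in the first case and by definition in the second. ∎

In the remaining cases (1) may be smaller than our bound. Both conditions are valid, so one can use whichever requires less noise. All the guarantees below hold for that choice too.

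## IV. Optimality for Gaussian Mixture Models

### A. Reduction to Estimation

Fix an admissible $T$. For $u\in\mathbb R^N$, put $|u|_l^2=u^\top G_l(T)^{-1}u$.

**Lemma IV.1.** Let $\xi\ge0$. Suppose that for every $u\in\mathbb R^N$ there is a function $g$ with
$$\mathbb E_{k,S}\,g\ge u_k\quad\text{and}\quad\|g\|_{k,S}\le(1+\xi)|u|_k\qquad(k=1,\dots,n).\tag{10}$$
Then $B(\bar\alpha T)\le D(S)+\frac{\max\{\alpha,2\}}{\alpha-1}\,\xi$.

*Proof.* Let $a\ge2$ and $a'=a/(a-1)\le2$. By (5), $J_a(\cdot,c;(a-1)T)^{1/a}$ is a quotient norm on $\mathbb R^N$. Its dual norm is $|u|_*=(\sum_lc_l|u|_l^{a'})^{1/a'}$.

Put $I=\int(p^S)^a(h_c^S)^{1-a}$. Since $w\ge0$ and $a'\le2$, (10) and Hölder's inequality give
$$\langle u,w\rangle\le\int g\,p^S\le I^{1/a}\Big(\int|g|^{a'}h_c^S\Big)^{1/a'}\le(1+\xi)\,I^{1/a}\,|u|_* .$$
Hence $J_a(w,c;(a-1)T)\le(1+\xi)^aI$. For $\alpha\ge2$, take $a=\alpha$ and $c=v$. For $\alpha<2$, take $a=2$ and $c=w+\lambda v$, and integrate using (9). Finally, use $\ln(1+\xi)\le\xi$. ∎

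We will build $g$ from the local estimators
$$g_l=h^T_{G_l(T)^{-1}u}\big/\varphi_l^T .$$
They satisfy $\int g_l\psi_i^T=u_i$ for all $i$, and $\|g_l\|_{l,T}=|u|_l$. By orthogonal projection, $g_l$ has the least norm in $L^2(\varphi_l^T)$ among functions with these integrals. Put $V_l=\operatorname{Var}_{l,T}g_l=|u|_l^2-u_l^2$.

For a level $R\le T$, let $g_l^R=K_{T-R}g_l$. Fubini's theorem gives
$$\int g_l^R\,\psi_i^R=u_i\qquad(i=1,\dots,N).\tag{11}$$
The integrals converge absolutely, because admissibility puts every polynomial multiple of $\varphi_k^T/\varphi_l^T$ in $L^2(\varphi_l^T)$.

We also need the variance of $g_l$ at another component $k$. Put $\chi_{kl}=\int(\varphi_k^{T/3})^2/\varphi_l^{T/3}$. The Cauchy–Schwarz inequality and (N) with $a=4$ give
$$\operatorname{Var}_{k,T/3}\,g_l^{T/3}\le\chi_{kl}^{1/2}\Big(\mathbb E_{l,T/3}\big(g_l^{T/3}-u_l\big)^4\Big)^{1/2}\le\chi_{kl}^{1/2}\,V_l.\tag{12}$$

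### B. Equal Variances

**Theorem IV.2.** Suppose that the variances are equal, and that $C$ satisfies at least one of the conditions

(i) $C>18$ and $9(1-18/C)^{-d/2}\le C$;

(ii) $C\ge72$ and $9n^{72/C}\le C$.

Then $B(C\bar\alpha S)\le D(S)\le B(S)$ for all $S>0$, $\alpha>1$ and $r\ge0$. Consequently, for every $\epsilon>0$,
$$\sigma^2+\hat\theta^2(\epsilon)\le C\bar\alpha\,\big(\sigma^2+\theta_*^2(\epsilon)\big).$$
One may take $C=22$ for $d=1$. In general one may take $C=O(\kappa/\ln\kappa)$, where $\kappa=2+\min\{d,\ln n\}$.

*Proof.* Put $T=CS$ and fix $u$. We verify (10) with $\xi=0$.

Let $Y\sim\mathcal N(\mu_k,SI)$, with $k$ unknown to the estimator. Using an independent $Z$, form
$$Y_1=Y+\sqrt{S/2}\,Z,\qquad Y_2=Y-\sqrt{2S}\,Z.$$
These vectors are jointly Gaussian and uncorrelated, hence independent. Both have mean $\mu_k$, and their covariances are $\frac32SI$ and $3SI$.

Let $\hat\mu$ be a function of $Y_1$, to be chosen below. Define
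$$\hat l=\arg\min_l\,V_l\,e^{3|\mu_l-\hat\mu|^2/T},\qquad\hat g=g_{\hat l}^{3S}(Y_2).$$
By (11), the conditional mean of $\hat g$ given $Y_1$ is $u_k$, whatever the value of $\hat l$.

By (3), $\chi_{kl}=e^{3|\mu_l-\mu_k|^2/T}$. Apply (12), and then (M) with $r=0$ between the levels $3S$ and $T/3$. This gives
$$\operatorname{Var}(\hat g\mid Y_1)\le\frac9C\,V_{\hat l}\,e^{3|\mu_{\hat l}-\mu_k|^2/(2T)}\le\frac9C\,V_{\hat l}\,e^{3|\mu_{\hat l}-\hat\mu|^2/T}e^{3|\hat\mu-\mu_k|^2/T}\le\frac9C\,V_k\,e^{6|\hat\mu-\mu_k|^2/T}.$$
The last step uses the minimality of $\hat l$.

Under (i), take $\hat\mu=Y_1$. The last exponential then has mean $(1-18/C)^{-d/2}$.

Under (ii), let $\hat\mu$ be the component mean nearest to $Y_1$. The Gaussian tail bound gives $\Pr(\hat\mu=\mu_j)\le e^{-|\mu_j-\mu_k|^2/(12S)}$, so $\mathbb Ee^{|\hat\mu-\mu_k|^2/(12S)}\le n$. By Jensen's inequality, the last exponential has mean at most $n^{72/C}$.

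In either case $\mathbb E\hat g=u_k$ and $\mathbb E\hat g^2\le u_k^2+V_k=|u|_k^2$. Average $\hat g$ over $Z$. The resulting function $g(Y)$ does not depend on $k$ and satisfies (10). Lemma IV.1 now gives $B(C\bar\alpha S)\le D(S)$. Letting $S$ decrease to $\sigma^2+\theta_*^2$ gives the comparison of thresholds.

For $d=1$, condition (i) reads $C(C-18)\ge81$, which $C=22$ satisfies. In general, any $C\ge72$ with $C\ln(C/9)\ge72\kappa$ satisfies (i) or (ii). ∎

### C. Unequal Variances

An observation with unknown covariance cannot be split as above. We use the derivatives among the $\psi_i$ instead. They force the local estimators to be close to one another, so that a single observation can both select an estimator and evaluate it.

**Theorem IV.3.** Let the covariances be arbitrary. For $C\ge50$, $r\ge0$ and $\alpha>1$, put
$$\zeta=\frac{3\max\{\alpha,2\}}{\alpha-1}\,2^{100d/C-r/2}.$$
Then $B(C\bar\alpha S)\le D(S)+\zeta$ for all $S>\sigma^2$. Consequently, for every $\epsilon>\zeta$,
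$$\sigma^2+\hat\theta^2(\epsilon)\le C\bar\alpha\,\big(\sigma^2+\theta_*^2(\epsilon-\zeta)\big).$$

For scalar queries and fixed $\alpha$, the choice $C=50$ thus achieves any slack $\zeta\le1/2$ with matrices of size $O(n\ln(1/\zeta))$.

*Proof.* Put $T=CS$, which is admissible, and fix $u$. Define
$$\beta=\frac2T,\qquad A=\Big(1-\frac{36}{C^2}\Big)^{-d/2},\qquad\Omega=\Big(1-\frac{40}C\Big)^{-d/2},\qquad\eta=A\,2^{-(r+1)/2}.$$
Let $\hat l(y)$ minimize $V_le^{2\beta|y-\mu_l|^2}$ over $l$, and set
$$F(y)=g^S_{\hat l(y)}(y),\qquad H(y)=\min_l\sqrt{V_l}\,e^{4\beta|y-\mu_l|^2},\qquad g=F+2\eta\Omega H.$$
The term $H$ will correct the bias of $F$. To verify (10), fix $k$ and write
$$s=|y-\mu_k|^2,\qquad a_l=V_le^{\beta|\mu_l-\mu_k|^2},\qquad b_l=V_le^{4\beta|\mu_l-\mu_k|^2},\qquad U=\min_lb_l .$$

*Step 1: the local estimators nearly agree.* Apply (3) to $\chi_{kl}$. At level $T/3$ we have $\|E\|_{\rm op}\le3/(C-3)\le6/C$ and $2\Gamma_l-\Gamma_k\succeq(T/3-2S)I\succeq(T/4)I$. Thus (12) gives $\operatorname{Var}_{k,T/3}\,g_l^{T/3}\le Aa_l$.

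The ratios $\partial^\nu\varphi_k^{T/3}/\varphi_k^{T/3}$ with $|\nu|\le r$ span the polynomials of degree at most $r$. By (11), $g_l^{T/3}-g_j^{T/3}$ is orthogonal to these polynomials in $L^2(\varphi_k^{T/3})$. Both functions have mean $u_k$, so (M) gives
$$\big\|g_l^{T/6}-g_j^{T/6}\big\|_{k,T/6}\le2^{-(r+1)/2}\sqrt A\,\big(\sqrt{a_l}+\sqrt{a_j}\big).$$

Put $\tau=T/6-S\ge T/8$, and note that $\tau I\preceq\Gamma_k(T/6)\preceq(T/6)I$. By (3),
$$\int\mathcal N(\cdot\,;y,\tau I)^2\big/\varphi_k^{T/6}\le Ae^{4\beta s}.$$
Since $g_l^S=K_\tau g_l^{T/6}$, the Cauchy–Schwarz inequality yields
$$|g_l^S(y)-g_j^S(y)|\le\eta\,\big(\sqrt{a_l}+\sqrt{a_j}\big)e^{2\beta s}.\tag{13}$$

*Step 2: selection.* For every $j$, the minimality of $\hat l=\hat l(y)$ gives
$$a_{\hat l}\le V_{\hat l}\,e^{2\beta|y-\mu_{\hat l}|^2+2\beta s}\le V_j\,e^{2\beta|y-\mu_j|^2+2\beta s}\le b_je^{6\beta s}.$$
Also $a_j\le b_j$. Hence (13) implies
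$$|F(y)-g_j^S(y)|\le2\eta\sqrt{b_j}\,e^{5\beta s}\qquad\text{for every }j.$$
Since $\Gamma_k(S)\preceq SI$, we have $\mathbb E_{k,S}e^{10\beta s}\le\Omega$. First take $j=k$, and use $b_k=V_k$ and $\|g_k^S\|_{k,S}\le|u|_k$. Then take $j$ with $b_j=U$, and use (11). We obtain
$$\|F\|_{k,S}\le|u|_k+2\eta\sqrt{\Omega V_k},\qquad\mathbb E_{k,S}F\ge u_k-2\eta\sqrt{\Omega U}.$$

*Step 3: bias correction.* The inequality $|\mu_l-\mu_k|^2\le2|y-\mu_l|^2+2s$ gives
$$\sqrt U\,e^{-4\beta s}\le H(y)\le\sqrt{V_k}\,e^{4\beta s}.$$
By Jensen's inequality, $\mathbb E_{k,S}H\ge\sqrt{U/\Omega}$. Also $\|H\|_{k,S}\le\sqrt{\Omega V_k}$. As $V_k\le|u|_k^2$, the function $g$ satisfies (10) with $\xi=2\eta\sqrt\Omega\,(1+\Omega)\le4\eta\Omega^{3/2}$.

Finally, put $t=50d/C$. Convexity of $x\mapsto-\ln(1-x)$ gives $\Omega\le5^{t/2}$ and $A\le1.01^t$. Thus $\xi\le3\cdot4^t\,2^{-r/2}$, and Lemma IV.1 completes the proof. ∎

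For $\alpha\le2$, the bound becomes exact as $r$ grows.

**Proposition IV.4.** If $1<\alpha\le2$ and $T$ is admissible, then $B(T)\downarrow D(T)$ as $r\to\infty$.

*Proof.* Fix $c$ and omit the superscript $T$. At $u=M_c^{-1}w$,
$$J_2(w,c;T)=\sum_lc_l|u|_l^2=2\langle u,w\rangle-\sum_lc_l|u|_l^2 .$$
This value is non-increasing in $r$. Hence each $g_l$ with $c_l>0$ stays bounded in $L^2(\varphi_l)$. Pass to a subsequence along which each converges weakly to some $\bar g_l$.

By (11), all moments of $(\bar g_l-\bar g_j)\varphi_1$ vanish. Admissibility and the Cauchy–Schwarz inequality show that this function has finite exponential moments, so it is zero. The limits therefore equal a single function $\bar g$. Weak lower semicontinuity gives
$$\lim_{r\to\infty}J_2(w,c;T)\le2\int\bar g\,p-\int\bar g^2h_c\le\int p^2/h_c .$$
Lemma III.1 gives the reverse inequality. This proves the case $\alpha=2$, and dominated convergence in (9) proves the rest. ∎

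### D. Small Privacy Budgets

Suppose $P\ne Q$. Gaussian mixtures are determined by their moments, so there is a least $m\ge1$ such that
$$\Delta^2:=\sum_{|\nu|=m}\frac{\delta_\nu^2}{\nu!}>0,\qquad\text{where }\delta_\nu=\mathbb E_PX^\nu-\mathbb E_QX^\nu .$$

**Theorem IV.5.** For all mixtures $P\ne Q$, all $\alpha>1$ and all $r\ge0$,
$$\hat\theta^2(\epsilon)\sim\theta_*^2(\epsilon)\sim\Big(\frac{\alpha\Delta^2}{2\epsilon}\Big)^{1/m}\qquad(\epsilon\to0).$$

*Proof.* Both $D$ and $B$ are positive and non-increasing. It therefore suffices to show that both are asymptotic to $\alpha\Delta^2/(2\theta^{2m})$ at $T=\sigma^2+\theta^2$, as $\theta\to\infty$.

Let $\gamma$ be the density of $\mathcal N(0,\theta^2I)$. The generating function of the Hermite polynomials gives
$$\frac{p^T-q^T}{\gamma}(\theta y)=\sum_\nu\theta^{-|\nu|}\,\frac{\delta_\nu}{\nu!}\,\mathrm{He}_\nu(y).$$
The series converges pointwise. For large $\theta$ it also converges in Gaussian $L^2$, since $\sum_\nu\theta^{-2|\nu|}(\mathbb EX^\nu)^2/\nu!=\mathbb Ee^{\langle X,X'\rangle/\theta^2}<\infty$ for independent copies $X,X'$ drawn from either prior. After multiplication by $\theta^m$, it tends in both senses to a polynomial of squared norm $\Delta^2$.

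We also have $(q^T/\gamma)(\theta y)\to1$. Apply Fatou's lemma to the nonnegative function $x^\alpha-1-\alpha(x-1)$ at $x=p^T/q^T$. This gives
$$\liminf\,\theta^{2m}\big(e^{(\alpha-1)D(T)}-1\big)\ge\tbinom\alpha2\Delta^2.\tag{14}$$

Next fix $l$, and translate so that $\mu_l=0$. This changes neither $m$ nor $\Delta$. For $\theta\ge\sigma$, the ratio $(\gamma/\varphi_l^T)(\theta y)$ is at most $2^{d/2}$, and it tends to $1$. It follows that
$$t:=\max_l\,z^\top G_l(T)z=\max_l\int\frac{(p^T-q^T)^2}{\varphi_l^T}\sim\Delta^2\theta^{-2m}.$$
Note that $e_l^\top G_le_l=1$ and $e_l^\top G_lz=0$. We now exhibit plans.

- If $\alpha=2$, the plan $\pi_l=v_l(e_l+z)$ has cost at most $1+t$.
- If $\alpha<2$, put $c=w+\lambda v$ and $\pi_l=\frac{c_l}{1+\lambda}\big(e_l+\frac\lambda{1+\lambda}z\big)$. This is a plan for $w$, of cost at most $(1+\lambda)^{-1}+t\lambda^2(1+\lambda)^{-3}$. By the beta integral, this bound integrates against $\omega$ to $1+\binom\alpha2t$.
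- If $\alpha>2$, the plan $\pi_l=v_lz$ gives $J_2(z,v;T)\le t$ and $J_\alpha(z,v;T)=O(\theta^{-m\alpha})=o(t)$. Use the second entry of (8).

In each case $e^{(\alpha-1)B(T)}\le1+\binom\alpha2t\,(1+o(1))$. Together with (14) and $D\le B$, this proves the theorem. ∎

## V. Examples

### A. Utility

Theorem IV.5 and (2) quantify the gain over coupling conditions as $\epsilon\to0$.

- If $m\ge2$ and $W>0$, their noise variance exceeds $\hat\theta^2$ by a factor of order at least $\epsilon^{-(1-1/m)}$.
- If $m=1$, the factor is asymptotically at least $W^2/|\mathbb E_PX-\mathbb E_QX|^2$. This exceeds one unless the coupled laws are translates of each other.

The gain is also visible at moderate budgets. Take
$$\alpha=2,\qquad P=\mathcal N(0,\sigma^2),\qquad Q=\tfrac12\mathcal N(-\mu,\sigma^2)+\tfrac12\mathcal N(\mu,\sigma^2),$$
and put $x=\mu^2/T$. The right side of (1) is $e^x$ for both orders of the pair.

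Write $\varphi_0$ and $\varphi_\pm$ for the three smoothed components. Assign to $\varphi_\pm$ the signed piece $\frac12\varphi_0\pm b(\varphi_+-\varphi_-)$. By (4), this plan costs
$$e^x-4b(e^{2x}-1)+4b^2(e^{4x}-1).$$
At $b=1/(2e^{2x}+2)$, the cost is $e^x-\tanh x$. For the reversed pair, $e^B=e^D=\cosh x\le e^x-\tanh x$.

Thus $e^x-\tanh x\le e^\epsilon$ suffices to protect both orders, while $\cosh x\le e^\epsilon$ is necessary. The table lists the resulting values of $(\sigma^2+\theta^2)/\mu^2$. When $\sigma=0$, the coupling column also gives the calibrations of [3] and [6].

| $\epsilon$ | Coupling condition [5] | Signed plan | Lower bound on the optimum |
|---|---|---|---|
| $1$ | $1$ | $0.79$ | $0.60$ |
| $0.1$ | $10$ | $2.57$ | $2.19$ |
| $0.01$ | $100$ | $7.52$ | $7.05$ |

### B. Sharpness in High Dimension

**Proposition V.1.** Let $\alpha=2$ and $r=0$. For infinitely many $n$, there are a budget $\epsilon$ and an ordered pair of priors on $n$ points such that $\theta_*^2=O(1/\ln n)$ and $\hat\theta^2=\Omega(1/\ln\ln n)$.

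*Proof.* Let $d$ be a large power of $4$. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [17]. Let $\mu_1,\dots,\mu_n$ be these vectors and their negatives, so that $n=d(d+2)$. Take $\sigma=0$.

Let $u_k$ be the $i$-th coordinate of $\mu_k$, with $i$ chosen below. Then $\sum_ku_k=0$ and $\frac1n\sum_ku_k^2=1/d$. Put
$$v_k=\frac1n,\qquad w_k=\frac{1+u_k}n,\qquad L=\frac{\ln d}3,\qquad\epsilon=\ln\Big(1+\frac{21L}{d^2}\Big).$$

*The true loss at level $1/L$.* Let $k,k'$ be independent and uniform, and put $\rho=\langle\mu_k,\mu_{k'}\rangle$. The average over $i$ of $\mathbb E[u_ku_{k'}e^{3L\rho}]$ is
$$\frac{\mathbb E[\rho\sinh(3L\rho)]}d\le\frac1d\Big(\frac dn+\frac{\sinh(3L/\sqrt d)}{\sqrt d}\Big)\le\frac{7L}{d^2}.$$
Choose an $i$ whose value is at most this average.

Let $\gamma$ be the density of $\mathcal N(0,I/L)$, and put $f=(p-q)/\gamma$ and $h=q/\gamma$. Applying (N) to centered Gaussians, as in Lemma III.1, gives $\|f\|_{L^4(\gamma)}^2\le7L/d^2$. Jensen's inequality gives $h\ge e^{-L/2}=d^{-1/6}$. Also $\operatorname{Var}_\gamma h=\mathbb E\cosh(L\rho)-1=O(L^2/d)$. By the Cauchy–Schwarz and Chebyshev inequalities, for large $d$,
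$$e^{D(1/L)}-1=\mathbb E_\gamma\frac{f^2}h\le\|f\|_{L^4(\gamma)}^2\Big(2+d^{1/6}\Pr\nolimits_\gamma\big(h<\tfrac12\big)^{1/2}\Big)\le\frac{21L}{d^2}.$$
Hence $\theta_*^2\le1/L$.

*The bound $B$ at level $T=1/j$, where $j=\lceil2\ln L\rceil$.* Let $R$ be the cubic that interpolates $s^{-j}$ at the four points $1$, $1\pm d^{-1/2}$ and $2$. Since $j\le\sqrt d$, Newton's interpolation formula shows that its coefficients are $O(j^3)$.

Fix $l$ and put $s(x)=1-\langle x,\mu_l\rangle$. The polynomial
$$u_l+(x_i-u_l)\,s(x)^jR(s(x))$$
equals $u_k$ at every $\mu_k$. Apart from the constant $u_l$, it is a combination of four products of unit linear forms in $x-\mu_l$, of degrees $j+1,\dots,j+4$.

Replace each product by its Wick product for the covariance $TI$ [16]. The resulting function has mean $u_k$ under $\varphi_k^T$ for every $k$. Under $\varphi_l^T$, a Wick product of $b$ unit linear forms has variance at most $b!\,T^b$. The minimality of $g_l$ therefore gives
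$$V:=\max_lV_l=O(j^7e^{-j})=o(1/L).$$

For real $t$, the estimator $1+tg_l$ shows that $|\mathbf 1+tu|_l^2\le(1+tu_l)^2+t^2V$. Insert $u'=\mathbf 1+tu$ in the inequality $J_2(w,v;T)\ge2\langle u',w\rangle-\sum_lv_l|u'|_l^2$, and optimize over $t$. This gives
$$e^{B(T)}\ge1+\frac{d^{-2}}{1/d+V}>e^\epsilon$$
for large $d$. By Proposition III.3, $\hat\theta^2\ge1/j$. ∎

## VI. Conclusion

Signed plans turn the transport condition for Gaussian mixture priors into a condition with a converse. For scalar queries and a fixed Rényi order, it determines the optimal noise level up to a constant independent of the priors. No budget slack is needed for equal variances, and an exponentially small one suffices otherwise. In every dimension, the condition is asymptotically exact for small budgets.

The comparison is with the best isotropic Gaussian noise, not with all mechanisms. The constant-factor bounds concern $\sigma^2+\theta^2$, so they are not multiplicative bounds on $\theta^2$ alone when $\theta_*\ll\sigma$. We do not know whether another explicit condition can remove the factor $\alpha-1$ at large orders, or the factor $\ln n/\ln\ln n$ in high dimension while keeping polynomial size.
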